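# Tied Rules of Thumb Can Converge to Any Limit-Computable Number

Claude

*Autonomous unpublished manuscript*

*This paper studies classifier system learning when rules of thumb end up with equal strengths. In a finite decision problem with rational data, strictly ranked limits solve linear equations. Tied limits can be far more complicated. Let p in [0,1] be the limit of any computable sequence of rationals. We construct a problem in which, almost surely and from every initial condition, the strengths converge and the agent departs from dynamic programming in a fraction p of the decisions that matter. The gains may be any of the usual decreasing sequences whose reciprocals have bounded increments. With computable gains and rational initial strengths, the possible limiting strengths are exactly the limit-computable numbers. The outcome of learning can thus be unique and yet impossible to compute.* (JEL C61, C63, D83)

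A model of boundedly rational behavior can compete with dynamic programming only if its predictions can be worked out. Martin Lettau and Harald Uhlig (1999) showed how to do this for an agent who keeps one number, a strength, for each of several rules of thumb and always follows the strongest rule that applies. Every limit with strictly ranked strengths can be found by guessing the ranking, solving a linear system, and checking the guess. They also found an open set of payoffs for which no strict ranking survives, and argued that the agent then keeps switching between rules of equal strength. In their example the switching frequency solves one more equation. They proposed a general treatment of ties as an extension of their theory.

This paper determines how far such an extension can go. Call a number *limit-computable* if it is the limit of a sequence of rationals that some program can list. No error bound is required, and many such numbers cannot be computed to a prescribed accuracy (Ernst Specker, 1949). We show that every one of them is the almost sure limit of the strengths in some finite problem with rational payoffs and rational, strictly positive transition probabilities (Section III). Hence no system of algebraic equilibrium conditions, and no algorithm, can do for ties what Lettau and Uhlig did for strict rankings (Section V). The construction makes the fluctuations among nearly tied rules carry out a computation (Section IV). The good state bias then turns its output into a frequency of mistakes (Section I).

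The closest work on learning studies either equilibrium conditions or smoothed choice. Philippe Jehiel and Dov Samet (2007) define equilibria with mixing among equally valued classes of actions. Jehiel and Aviman Satpathy (2026) and Satpathy (2026) analyze learning about such classes under logit choice, in static and in Markov problems respectively. They obtain convergence to mixed equilibria, finitely many limiting equilibria as exploration vanishes, and examples of cycles. For discontinuous choice, Aditya Gopalan and Gugan Thoppe (2022) confine the limits of linear Q-learning and SARSA by means of a differential inclusion. In these papers the obstacles to prediction are multiplicity and nonconvergence. Neither is present in our examples.

Our methods owe much to work on computation by dynamical systems. Eugene Asarin et al. (1995) and Michael S. Branicky (1995) simulate machines by piecewise constant or clocked differential equations. From that literature we take the clock that moves data between registers and the coding of counters by powers of two. David Gamarnik (2002) embeds counter machines in constrained random walks, and Gabriel P. Andrade et al. (2023) embed Turing machines in deterministic learning in games. Noise of fixed size tends to restore computability (Mark Braverman et al., 2012). Asarin and Pieter Collins (2005) showed that vanishing noise can instead add computing power. Benjamin Hellouin de Menibus and Mathieu Sablik (2018) proved that the limit measures of cellular automata are the limit-computable ones, and Theorem 2 follows the pattern of their result.

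The difficulty here is that we may design only the decision problem. The learning algorithm is fixed, the initial strengths are arbitrary, and the state can jump anywhere in every period. The problem must also work for gains that were not known when it was built.

## I. A Stylized Example

Suppose there are two rules, $+$ and $-$, and three equally likely states, drawn independently over time. In the first state both rules apply. Rule $+$ makes a mistake that costs one unit of utility, and rule $-$ earns zero. In the second state only rule $+$ applies, and it collects a windfall $\lambda\in(0,1)$. In the third only rule $-$ applies, and it earns zero.

If rule $+$ wins a fraction $p$ of the contests, its average utility is $(\lambda-p)/(1+p)$, while that of its rival is zero. Neither strict ranking is consistent with the experience it generates. Equal strengths require $p=\lambda$. The windfall pays for exactly that many mistakes.

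Now add further pairs of rules, whose contests do not matter to a rational agent. Let the windfall depend on who has just won these contests, and let the payments to the added rules depend on this as well. The frequency of mistakes still has to equal the average windfall. But that average now depends on the order in which the nearly tied rules overtake one another, which their limiting strengths do not reveal. We will show that this order can be programmed.

## II. Learning with Rules of Thumb

We use the model of Lettau and Uhlig (1999). There are finitely many states $s$ and actions $a$, utilities $u(s,a)$, transition probabilities $\pi_{s,a}(s')>0$, and a discount factor $0<\beta<1$. Each of $K$ rules prescribes an action on some set of states, and in every state at least one rule applies.

Let $\theta_t\in\mathbb R^K$ be the vector of strengths at date $t$. The agent follows the strongest applicable rule. Exact ties are broken with fixed probabilities that depend only on which rules are tied. The strength $z$ of the rule used is then replaced by

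$$z+\gamma_{t+1}\,(u_t+\beta z'-z). \tag{1}$$

Here $u_t$ is the utility received, and $z'$ is the highest entry of $\theta_t$ among the rules applicable in $s_{t+1}$. The gains $\gamma_t$ are positive and decreasing, with

$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^{\,q}<\infty\ \text{ for some }q\ge2. \tag{2}$$

We call them *regular* if, in addition,

$$\sup_t\,\bigl(1/\gamma_{t+1}-1/\gamma_t\bigr)<\infty. \tag{3}$$

Lettau and Uhlig do not impose (3), but it is customary in stochastic approximation (Lennart Ljung, 1977). Every positive multiple of $t^{-r}$ with $0<r\le1$ is regular.

## III. Asymptotic Behavior at a Tie

**THEOREM 1:** *Let $p\in[0,1]$ be limit-computable. From a program for a rational sequence converging to $p$, one can construct a decision problem, a set of rules, and a set of states $S_0$. The problem has two actions $+$ and $-$, rational utilities, and rational, strictly positive transition probabilities. At most two rules apply in any state. For every $\beta\in(0,1)$:*

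*(a) A decision function solves the dynamic program if and only if it takes action $-$ throughout $S_0$. Some strict ranking of the rules implements such a function.*

*(b) Take any regular gains, any tie-breaking probabilities, and any initial date, state, and strengths. Almost surely, every strength converges to $-p/(1-\beta)$, the set $S_0$ is visited with positive limiting frequency, and the fraction of these visits at which the agent takes action $+$ converges to $p$.*

The problem is described in Section IV, and part (b) is proved in the Appendix. The next result shows that the class of numbers cannot be enlarged. Call a system *rational* if its utilities, transition probabilities, tie-breaking probabilities, and initial strengths are rational.

**THEOREM 2:** *Fix a rational $\beta\in(0,1)$ and regular gains that form a computable sequence of rationals. A real number $r$ is the limit, with positive probability, of a strength in some rational system if and only if $r$ is limit-computable.*

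PROOF: If $r$ is limit-computable, write $(1-\beta)r=n-p$ with $n$ an integer and $p\in[0,1]$. Apply Theorem 1 and add $n$ to every utility. By (1), this amounts to shifting all strengths by $n/(1-\beta)$.

Conversely, suppose a strength converges to $r$ with positive probability. By Lévy's zero-one law, there is a finite history given which this probability exceeds $1/2$. Conditional on that history, the strength at date $t$ takes finitely many rational values, with rational probabilities that can be computed from $t$. Its lower median is therefore a computable sequence of rationals. Every neighborhood of $r$ eventually has probability above $1/2$, so the medians converge to $r$. ∎

By contrast, the active rules in a strictly ranked limit of a rational system have rational strengths, since they solve the linear equation (17) of Lettau and Uhlig.

## IV. The Construction

### A. A Decision Problem with Prescribed Drift

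There are $K=2d$ rules, in pairs $(i,+)$ and $(i,-)$ for $i=1,\dots,d$. Rule $(i,\pm)$ prescribes action $\pm$ wherever it applies. The *register* $x_i$ is the strength of $(i,+)$ minus that of $(i,-)$.

Given $F:\{-1,1\}^d\to\mathbb Q^d$, we build a problem in which $F$ turns the signs of the registers into their drift. Put $H_{(i,+)}=F_i$ and $H_{(i,-)}=0$, and let $\bar H$ be the mean of $H_k$ over all rules.

There are four kinds of *main states*. The first three carry a *table* $\sigma\in\{-1,1\}^d$ and a *polarity* $\chi\in\{-1,1\}$.

| State | Applicable rules | Utility |
|---|---|---|
| contest $i$ | $(i,+)$ and $(i,-)$ | $-1$ if $i=1$ and the action is $+$; otherwise $0$ |
| first or second consolation $i$ | $(i,-\sigma_i)$ | $0$ |
| payment to rule $k$ | $k$ | $\chi\,(K/\alpha)\,(H_k(\sigma)-\bar H(\sigma))$ |
| coin $\pm$ for rule $k$ | $k$ | $\pm B$ |

The constant $\alpha$ is defined below, and $B$ is a large rational chosen in the Appendix. The action taken at contest $i$ overwrites $\sigma_i$. Actions have no other effect on transitions.

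The *script* runs through contest 1 and its two consolations, then contest 2 and its two consolations, and so on. It ends with a payment to a uniformly drawn rule. Table and polarity are handed along. The script is interrupted as follows.

1. With probability $3/4$, a main state is followed by a *filler*. This state remembers the position, table, and polarity, yields zero utility, and has a single applicable rule, drawn uniformly.
2. A filler resumes the script with probability $8/9$ after a contest, with probability $2/3$ after a consolation, and never after a payment or coin.
3. In all remaining cases the next state is drawn afresh from a distribution $\omega$ with full support.

All transition probabilities are thus positive. The dates from one fresh draw to the next form a *pass*, which lasts at most $6d+2$ periods.

To define $\omega$, give weight one to every state other than the coins, with one exception. The *home* state, which is contest 1 with $\chi=1$ and $\sigma=(1,\dots,1)$, gets weight two.

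After a contest, the loser expects $2/3+1/3=1$ consolations, so winner and loser are used equally often. A pass that starts in mid-script has a uniform table. Hence the expected number of uses of each rule in main states does not depend on the strengths. Give the two coins of each rule equal positive rational weights, chosen to make this number the same for all rules, and normalize.

Every rule is now used the same expected number of times per pass, fillers included. Call this number $\nu$. Let $\kappa$ be the probability that a pass contains contest 1. Let $\alpha$ be half the probability that a pass starts at home and reaches a payment. These three numbers are rational and do not depend on $F$.

Let $S_0$ consist of the states of contest 1. Actions do not affect the position in the script, and the payment to a uniformly drawn rule has mean zero for every table. Expected discounted utility therefore equals a term that no action affects, minus the expected discounted number of choices of $+$ in $S_0$. This proves part (a) of Theorem 1. Any ranking with $(1,-)$ above $(1,+)$ is optimal.

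### B. A Program

A counter machine has finitely many control states and finitely many nonnegative integer counters. In one step it tests the counters for zero, changes each by at most one, and moves to a new control state. Such machines can compute every computable function (Marvin L. Minsky, 1967).

**PROPOSITION 1:** *From a program for a rational sequence converging to $p\in[0,1]$, one can construct a counter machine that never halts and has some control states marked. The share of marked steps among its first $n$ steps tends to $p$, and its counters are $O(n^{1/4})$ during those steps.*

PROOF: Take a machine that lists the sequence, clipped to $[0,1]$, as fractions. In round $k$, the new machine runs it from scratch for $k$ steps and keeps the last fraction $a/b$ listed, or $0/1$ if there is none. This takes $O(k^2)$ steps. We have $b=O(k)$, and $a/b\to p$ as $k\to\infty$.

The machine then repeats the following $k^2$ times. It waits $b$ times, each time by moving $k$ units from one counter to another and back, and it spends the first $a$ waits in marked states. One repetition takes $O(k^2)$ steps, of which a share $a/b+O(1/k)$ is marked. All other bookkeeping takes $O(k^2)$ steps per round, while the round takes at least $k^3$. Round $k$ thus begins after a number of steps of order at least $k^4$, and it uses counters of size $O(k)$. ∎

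We store a configuration in a *bank* of registers. Some of them are *bits*, of which only the sign is read. The others are *gauges*, of which the value is read.

- The control state is coded by bits with values $\pm1$. We add unused control states so that every sign pattern codes one.
- A counter holding $n$ is coded by a gauge with value $2^{-n}$ and a test bit with value $2^{-n}-3/4$. The test bit is positive exactly when $n=0$.
- There is one more gauge, the *fuse* $w$, and one more bit, the *alarm* $f$.

Let $s$ now denote the signs of the bits and $y$ the vector of gauges. The next contents of the bank are

$$M_s\,y+c_s, \tag{4}$$

where the rational matrices $M_s$ and vectors $c_s$ are defined as follows.

If the alarm is positive, (4) performs one step of the machine. It sets the control bits, multiplies each counter gauge by $1/2$, $1$, or $2$, and sets each test bit to the new gauge minus $3/4$. It also sets both fuse and alarm to $w/2$.

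If the alarm is negative, (4) *restarts* the machine. Then $M_s=0$, and $c_s$ codes the initial configuration with $w=f=1$.

Without noise, the fuse would be halved forever and the alarm would never turn negative. With noise, the alarm goes off soon after the fuse has shrunk to the size of the noise. The machine is therefore restarted before errors can spoil its computation, and its runs grow longer as the gains decline. It never needs to know the date or the gains.

### C. The Drift

Register $x_1$ governs the decision that matters. Registers $x_2$ and $x_3$ form a *clock*, with

$$F_2=-\sigma_3,\qquad F_3=\sigma_2 .$$

Number the quadrants $(\sigma_2,\sigma_3)=(+,+),(-,+),(-,-),(+,-)$ by $n=0,1,2,3$ modulo 4. The clock travels through them in this order. The remaining registers form four banks, numbered in the same way.

In quadrant $n$, let $s$ and $\sigma_y$ be the entries of the table for the bits and gauges of bank $n$. The rest of $F$ is then defined as follows.

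| Registers | Drift | Purpose |
|---|---|---|
| bits of bank $n$ | $F_i=\sigma_i$ | hold their signs |
| gauges of bank $n$ | $F_i=-4\sigma_i$ | drain them |
| bank $n+1$ | $4M_s\sigma_y+c_s$ | write the next contents |
| banks $n+2$ and $n+3$ | $F_i=-D\sigma_i$ | erase them |
| $x_1$ | $\kappa$ if $s$ codes a marked state; otherwise $0$ | pay the windfall |

Here $D=C_0+4$, where $C_0$ bounds the absolute drifts in the first three rows. Each quarter turn of the clock is meant to apply (4) once, in units of the clock's amplitude

$$R=|x_2|+|x_3| .$$

The amplitude tends to zero, so that all strengths become tied. But most of the time it is much larger than a single update.

## V. Illustrations

Fix a rational $\beta$ and take, say, $\gamma_t=1/t$.

1. *No algebraic characterization.* Let $p=1/\pi$. The only possible limit of the strengths is transcendental. A single point described by polynomial equations and inequalities with rational coefficients is algebraic, even if the description uses auxiliary variables such as mixing probabilities. Conditions like those used by Lettau and Uhlig therefore cannot characterize tied limits in general.

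2. *No computable limit and no computable speed.* Let $p=\sum 4^{-m}$, summed over the indices $m\ge1$ of the Turing machines that halt. This number is limit-computable but not computable. We obtain one fixed problem in which learning converges almost surely, but no algorithm approximates the limit to a prescribed accuracy. Nor is there a computable function $T(n)$ such that, from date $T(n)$ on, a given strength is within $1/n$ of its limit with probability at least $2/3$. Otherwise its median at date $T(n)$ would compute the limit.

3. *No test for learning the optimum.* Let the $k$th term of the sequence be one if a given Turing machine halts within $k$ steps, and zero otherwise. In the long run the agent almost surely errs in all but a vanishing fraction of the decisions that matter, or almost surely errs in only a vanishing fraction of them. No algorithm can tell which from the data of the problem. The dynamic programming solution, on the other hand, is given by Theorem 1(a).

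## VI. Conclusion

We have characterized the numbers to which the strength of a rule can converge in a rational system with computable, regular gains. Active rules under a strict ranking have rational limits. Once ties are admitted, every limit-computable number occurs, and it does so almost surely from every initial condition. Some restriction on ties is therefore indispensable for an algorithm of the kind that Lettau and Uhlig provided.

Our problems have many rules and many more states, and their payoffs are finely balanced. We do not claim that the behavior survives a perturbation of the payoffs, and we have not treated gains that violate (3). A computable theory of ties may still exist for generic payoffs or for a small number of rules.

## APPENDIX

PROOF OF THEOREM 1(b):

Fix $\beta$, the gains, the tie-breaking probabilities, and the initial condition. Positive constants $c$, $C$, and those in $O(\cdot)$ may depend on these and on the problem, but not on time or chance. "Eventually" means almost surely from some time on. Once $\gamma_t\le1$, the update (1) is a convex combination of $z$ and $u_t+\beta z'$, so the strengths are bounded by a constant.

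Let $t_j$ be the first date of pass $j$, and put $g_j=\gamma_{t_j+1}$. By (2), (3), and monotonicity,

$$g_{j+1}=g_j(1+O(g_j)),\qquad c/j\le g_j\le Cj^{-1/q}.$$

From now on time means *learning time* $\tau$, in which pass $j$ has length $g_j$. Variables are step functions of $\tau$, and intervals are rounded to whole passes. Over an interval of bounded length $\Delta$, the gain changes by a factor $e^{O(\Delta)}$. We write $g$ for the gain at the start of the interval under discussion, and put

$$L=\log(1/g),\qquad \varepsilon=gL^2 .$$

*The recursion.* Let $\mathcal F_j$ be the history up to the end of pass $j-1$, excluding the draw that starts pass $j$. The last update of a pass depends on that draw. We therefore work with $\theta^j=E[\theta_{t_j}\mid\mathcal F_j]$, which is within $O(g_j)$ of the strengths throughout pass $j$. Let $x^j$ be its vector of registers, $\bar z^j$ its mean, and $W^j$ the distance between its largest and smallest entries.

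Let $m_j$ be one if action $+$ is taken at contest 1 in pass $j$, and zero otherwise. Let $\sigma^j$ be the table with which a complete pass from home would arrive at its payment. This auxiliary variable is drawn independently of the actual pass, given $\mathcal F_j$, and is included in $\mathcal F_{j+1}$.

The conditional mean of $\theta^{j+1}-\theta^j$ equals that of $\theta_{t_{j+1}}-\theta_{t_j}$. To compute it, leave the choices as they are, but replace the gains by $g_j$ and the strengths inside the parentheses of (1) by those in $\theta^j$. This costs $O(g_j^2)$. The three terms in (1) then contribute as follows.

- Each rule is used $\nu$ times in expectation.
- The sum of $z'$ over the uses of a rule has the same expectation for all rules. Indeed, the set of rules applicable after a main state has the same distribution for all main states, and all rules are used equally often in main states. The rule of a filler is uniform and independent of the next applicable set.
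- Coins have mean zero. Two passes whose starting states differ only in polarity evolve alike until their payments, which are opposite. Only the extra weight of home survives this cancellation. It gives rule $k$ the expected payment $E[H_k(\sigma^j)-\bar H(\sigma^j)\mid\mathcal F_j]$.

Consequently,

$$\theta_k^{j+1}=\theta_k^j+g_j\bigl[H_k(\sigma^j)-m_j\mathbf 1_{\{k=(1,+)\}}-\nu\theta_k^j+Z_j+\zeta_k^j\bigr]+O(g_j^2), \tag{A1}$$

$$\bar z^{j+1}=\bar z^j+g_j\bigl[-m_j/K-\nu(1-\beta)\bar z^j+r_j+\bar\zeta^j\bigr]+O(g_j^2). \tag{A2}$$

Here $Z_j$ is common to all rules, $|r_j|\le2\nu W^j$, and the $\zeta$'s are bounded martingale differences. Put $\xi_i^j=\zeta^j_{(i,+)}-\zeta^j_{(i,-)}$.

*The noise.* By the Azuma–Hoeffding inequality, a martingale that starts at zero and has $n$ increments bounded by $h$ leaves $[-\lambda h\sqrt n,\lambda h\sqrt n]$ with probability at most $2e^{-\lambda^2/2}$. Apply this with $\lambda=L$ to the sums $\sum g_l\zeta^l$ that start at pass $j$ and have $O(1/g_j)$ terms. There are $O(e^L)$ such sums, and $L\ge c\log j$ for large $j$.

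By the Borel–Cantelli lemma, eventually every such sum over an interval of length $\Delta\le2$ is $O(\sqrt{\varepsilon\Delta})$. The same argument covers any other bounded martingale differences, even if they depend on the starting pass. We often use $\sqrt{\varepsilon\Delta}\le\lambda\Delta+\varepsilon/\lambda$ with a small constant $\lambda$. For $i\ne1$, we have eventually

$$x_i(\tau+\Delta)-x_i(\tau)=\int_\tau^{\tau+\Delta}(F_i(\sigma)-\nu x_i)+O(\sqrt{\varepsilon\Delta}). \tag{A3}$$

*The choice of B.* Let $\|F\|$ be the largest absolute entry of $F$. From (A1), (A2), and the noise bound,

$$\limsup W^j\le\frac{2\|F\|+1}{\nu},\qquad \limsup\,(1-\beta)|\bar z^j|\le\frac1{K\nu}+2\limsup W^j .$$

Moreover, $|\beta z'-z|\le(1-\beta)|\bar z|+2W$, and passes have bounded length. We can therefore compute a rational $A$ from $F$ and $\omega$ alone, independent of $B$, $\beta$, and the gains, with the following property. Eventually, whatever happens in pass $j$, each register stays within $Ag_j$ of $x_i^j$, up to and including $x_i^{j+1}$, apart from the direct effect of a payment or coin. Since payments come after all contests, $\sigma_i^j$ is the sign of $x_i^j$ whenever $|x_i^j|>Ag_j$.

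Let $\omega_0$ be the least probability of a coin state, and set

$$B=2A+1+(A+\|F\|)/\omega_0 .$$

If $|x_i^j|\le Ag_j$, a coin for rule $(i,+)$ alone ensures that $E[\,|x_i^{j+1}|\mid\mathcal F_j]\ge(A+\|F\|)g_j$. If $|x_i^j|>Ag_j$, we can apply Jensen's inequality to (A1). In both cases, for $i\neq1$,

$$E\bigl[\,|x_i^{j+1}|-|x_i^j|\mid\mathcal F_j\bigr]\ge g_j\,E\bigl[\sigma_i^jF_i(\sigma^j)-\nu|x_i^j|\mid\mathcal F_j\bigr]-O(g_j^2). \tag{A4}$$

Choose $C_1\ge A$ to bound $|x_i^{j+1}-x_i^j|/g_j$. Call $x_i$ *legible* at pass $j$ if $|x_i^j|>C_1g_j$. While it is legible, it keeps its sign, and $\sigma_i$ equals that sign.

Suppose that $F_i=-b\sigma_i$, with $b\ge2$, throughout an interval of length $\Delta\le1$. Apply (A3) from the last time at which $x_i$ was not legible, or from the start if there is no such time. This gives

$$|x_i(\tau+\Delta)|\le\max\{|x_i(\tau)|-(b-1)\Delta,\,0\}+O(\varepsilon). \tag{A5}$$

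If instead $F_i=\sigma_i$ and $\nu|x_i|\le1/4$ throughout, then (A4) and the noise bound give

$$|x_i(\tau+\Delta)|\ge|x_i(\tau)|+\Delta/2-O(\varepsilon). \tag{A6}$$

**Claim 1:** *There is a constant $\delta\in(0,1/8)$ such that eventually $R\le g^{2\delta}$. Almost surely, the time in $[\tau,\tau+1]$ during which $R<g^{1-\delta}$ tends to zero.*

PROOF OF CLAIM 1: Consider an interval of length at most one on which $R\ge\sqrt\varepsilon$. If one clock coordinate is not legible, the other has size at least $\sqrt\varepsilon/2$ and remains legible for a further time $c\sqrt\varepsilon$. During that time the first coordinate has constant $F_i=\pm1$. By (A3), it is legible after a delay of $O(\varepsilon)$. Thus both coordinates are legible except for a total time $O(\sqrt\varepsilon)$.

When both are legible, the increment of $R$ has conditional mean $-\nu g_jR+O(g_j^2)$, because $\sigma_2F_2+\sigma_3F_3=0$. So on every subinterval $R$ changes by $-\nu\int R+O(\sqrt\varepsilon)$. Starting from the last time with $R<\sqrt\varepsilon$, if there is one, we obtain in all cases

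$$R(\tau+\Delta)\le e^{-\nu\Delta}R(\tau)+O(\sqrt\varepsilon),\qquad\Delta\le1 .$$

The gain falls by at most a constant factor $Q$ per unit of time. Choose $\delta\in(0,1/8)$ with $Q^{3\delta}<e^\nu$. Then $R/g^{3\delta}$ stays bounded, which proves the first statement.

For the second, put $\rho=g^{1-\delta}$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(R)=\min\{R,2\rho\}$. If $h=O(g)$ is the increment of $R$ in a pass, then

$$\varphi(R+h)-\varphi(R)\ge\varphi'(R)\,h+\tfrac12h^2\,\mathbf 1_{\{R\le\rho\}} .$$

By (A4), the conditional mean of $h$ is at least $-O(g^{1+2\delta})$. A coin that pushes $x_2$ outward gives $h\ge(B-2A)g_j\ge g_j$, so the conditional mean of $h^2$ is at least $cg^2$.

Sum over $[\tau,\tau+1]$. The martingale part of the increments of $\varphi$ contributes $O(\rho\sqrt\varepsilon)$, and $0\le\varphi\le2\rho g^{2\delta}$ throughout. Hence the time with $R\le\rho$ is $O(\rho g^{2\delta}/g)=O(g^\delta)$. ∎

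**Claim 2:** *Eventually every register in a bank is $O(R+\varepsilon)$. Moreover, $W^j\to0$ almost surely.*

PROOF OF CLAIM 2: A register in a bank is erased in two adjacent quadrants, say whenever $\sigma_3=1$. The other cases are symmetric. On an interval $[\tau-\Delta,\tau]$ with $\Delta\le1$,

$$\int\sigma_iF_i\le-2\Delta+\frac{D+C_0}{2}\,\Bigl|\int\sigma_3\Bigr| .$$

Equation (A3) for $x_2$, together with $R\to0$, gives

$$\Bigl|\int\sigma_3\Bigr|\le R(\tau)+R(\tau-\Delta)+o(\Delta)+O(\sqrt{\varepsilon\Delta}).$$

Inequality (A4) gives $R(\tau-\Delta)\le R(\tau)+o(\Delta)+O(\sqrt{\varepsilon\Delta})$. If $x_i$ is legible on the interval, (A3) therefore yields

$$|x_i(\tau)|\le|x_i(\tau-\Delta)|-\Delta+O(R(\tau)+\varepsilon).$$

Take the longest such interval. Either it begins with $x_i=O(g)$, in which case the claimed bound holds at $\tau$, or $|x_i|$ has fallen by at least $1/2$ in one unit of time. Since $x_i$ is bounded, it follows that $x_i\to0$. The second alternative is then eventually impossible.

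While $x_1$ is legible, $E[m_j\mid\mathcal F_j]=\kappa\mathbf 1_{\{x_1>0\}}$. Since $0\le F_1\le\kappa$, the drift of $|x_1|$ is then at most $-\nu|x_1|$. Hence $x_1\to0$. Finally, by (A1), the difference between the strengths of two rules $(i,-)$ and $(l,-)$ decays at rate $\nu$, up to vanishing noise. ∎

For the next two claims, start at any sufficiently late pass with $R\ge g^{1-\delta}$. Freeze $R$, $g$, $L$, and $\varepsilon$ at their starting values, and put $\eta=\sqrt{gR}$. Then

$$\sqrt{\varepsilon R}=L\eta,\qquad \varepsilon=o(\eta),\qquad RL^4=o(1),\qquad L^4(L\eta+R^2)=O(Rg^{\delta/3}).$$

Divide time into *phases*, one for each successive quadrant of the clock. A phase ends when the clock coordinate that is due to fall to zero first changes sign. Discard the initial partial phase, and consider the next $\lceil L^4\rceil$ phases.

**Claim 3:** *Each of these phases lasts $R(1+O(g^{\delta/3}))$. In all but the first $O(1)$ of them, the following holds.*

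*(i) Apart from a time $O(\varepsilon)$, the table shows the right quadrant and a fixed vector $s$ for the bits being read. A bit that begins the phase at distance at least $C\varepsilon$ from zero is read with its initial sign.*

*(ii) In units of $R$, each register being written ends the phase within $O(g^{\delta/3})$ of the value prescribed by (4). The only proviso is that the gauge entering it, if any, began the phase with absolute value at most $2.5R$.*

PROOF OF CLAIM 3: Inside a quadrant, one clock coordinate shrinks and the other grows at unit speed. By (A3), the error over a time $O(R)$ is $O(L\eta+R^2)$. Around a crossing, the other coordinate has size close to $R$ and keeps its sign. The crossing coordinate thus has constant $F_i$, and it fails to be legible only within $O(\varepsilon)$ of its first change of sign.

It follows that each phase lasts as long as the current amplitude, and leaves that amplitude unchanged, up to errors of $O(L\eta+R^2)$. Summing these errors proves the first statement and the assertion about the quadrant. The exceptional times move any register by only $O(\varepsilon)$ per phase.

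In one revolution, the size of a register in a bank grows by at most $(2C_0+o(1))R$ while it is written and read. By (A5), erasure then reduces it by $(2(D-1)-o(1))R$ or brings it to $O(\varepsilon)$. By Claim 2 it starts at $O(R)$. After $O(1)$ revolutions, therefore, every bank is $O(\varepsilon)$ when writing begins.

Inequality (A6) shows that the bits being read become legible within a time $O(\varepsilon)$ and stay legible. It also shows that a bit of initial size at least $C\varepsilon$ is legible throughout. This proves (i).

Once $s$ is fixed, add $M_s$ times the gauges being read to the bank being written. The drift of this sum under $F$ is exactly $c_s$, whatever $\sigma_y$ may be. By (A5), a gauge of size at most $2.5R$ is drained to $O(\varepsilon)$ within the phase. Now (A3) gives (ii). ∎

The fuse is written at speed at most two, so from then on it always satisfies the proviso in (ii).

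**Claim 4:** *Eventually, among these phases and after the first $O(1)$, successive restarts are at least $cL$ phases apart, and every $CL^3$ consecutive phases contain a restart.*

PROOF OF CLAIM 4: By Claim 3, fuse and alarm equal $R(2^{-n}+O(g^{\delta/3}))$ after a restart and $n$ ordinary steps. This proves the first statement.

For the second, let $w_n$ and $f_n$ be the fuse and alarm about to be read at the start of phase $n$. Let primes denote the bank being written, and define sums over the passes of phase $n$:

$$N_n=\sum g_j(\xi^j_{w'}+\tfrac12\xi^j_w),\qquad N'_n=\sum g_j(\xi^j_{f'}+\tfrac12\xi^j_w).$$

If phase $n$ is not a restart, then $F$ gives zero drift to $w'+w/2$ and $f'+w/2$, apart from a time $O(\varepsilon)$. Both quantities remain $O(|w_n|+L\eta)$ during the phase. So (A1) yields

$$w_{n+1}=\tfrac12w_n+N_n+e_n,\qquad f_{n+1}=\tfrac12w_n+N'_n+e'_n,$$

where $e_n$ and $e'_n$ are $O(\varepsilon+R|w_n|+RL\eta)$. In particular, $|w_{n+1}|\le0.6|w_n|+O(L\eta)$.

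Let $k=\lceil2L\rceil$, so that $0.6^k\le g$. If there is no restart in phases $n,\dots,n+k-1$, iteration gives

$$f_{n+k}=X_n+O(\varepsilon+RL\eta+gR)=X_n+o(\eta), \tag{A7}$$

where

$$X_n=N'_{n+k-1}+\sum_{l=1}^{k-1}2^{-l}N_{n+k-1-l}.$$

We now bound the distribution of $X_n$, without conditioning on any of the eventual statements. Fix a starting pass with $g^{1-\delta}\le R\le g^{2\delta}$. The ends of the phases are stopping times. Modify them so that every complete phase contains between $R/(2g)$ and $2R/g$ passes, and the initial partial phase at most $2R/g$. By Claim 3, this eventually changes nothing. All gains in these phases are $g(1+o(1))$.

Given the past, $N_n$ and $N'_n$ now have mean zero. By the Azuma–Hoeffding inequality, their fourth moments are $O(\eta^4)$. The two coins for rule $(f',+)$ lead to values of $\xi^j_{f'}+\xi^j_w/2$ that differ by $2B+o(1)$. This variable thus has conditional variance at least $c$, so $N'_n$ has variance at least $c\eta^2$.

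Martingale increments are orthogonal, and the weights in $X_n$ are summable. Given the past at the start of phase $n$, we therefore have

$$EX_n=0,\qquad EX_n^2\ge c\eta^2,\qquad EX_n^4\le C\eta^4 .$$

Hölder's inequality gives $E|X_n|\ge(EX_n^2)^{3/2}/(EX_n^4)^{1/2}\ge c\eta$. The negative part $Y$ of $X_n$ has mean $E|X_n|/2$. The Paley–Zygmund inequality, $P(Y\ge EY/2)\ge(EY)^2/(4EY^2)$, now gives

$$P(X_n\le-c\eta\mid\text{past})\ge c .$$

Among $\lceil L^2\rceil$ consecutive groups of $k$ phases, this event fails every time with probability at most $(1-c)^{L^2}$. Since $L\ge c\log j$, this bound is summable over the $O(L^4)$ positions of the first group and over all starting passes $j$. Eventually, then, the event occurs in one of any $\lceil L^2\rceil$ consecutive groups.

If that group contains no restart, (A7) gives $f_{n+k}\le-c\eta/2$. As $\varepsilon=o(\eta)$, Claim 3(i) shows that the next phase is a restart. ∎

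*Completion of the proof.* A run between two restarts has $O(L^3)$ steps. By Proposition 1, the counters of the exact machine are $O(L^{3/4})$ during these steps. As long as the bits are read correctly, an error made in a counter gauge is later magnified by at most $2^{O(L^{3/4})}=g^{-o(1)}$. In units of $R$, the accumulated error is therefore

$$O(L^3)\,g^{-o(1)}\,g^{\delta/3}=o(1).$$

The exact gauges are at most one, and the exact control and test bits have absolute value at least $1/4$. By induction on the steps, Claim 3 applies throughout, and the run reproduces the control states of the machine without error.

All but $O(L^3)$ of the $\lceil L^4\rceil$ phases belong to complete runs, and each run has length at least $cL\to\infty$. By Proposition 1 and Claim 3, the average of $F_1(\sigma)$ over these phases is $\kappa p+o(1)$, uniformly in the starting pass.

Now cover an interval of length $\Delta\le1$ from left to right. Wait until $R\ge g^{1-\delta}$, take a block of phases as above, and repeat. Each block has length $O(RL^4)=o(1)$, and the total waiting time is $o(1)$ by Claim 1. Hence $\int F_1=\kappa p\Delta+o(1)$. Since $x_1\to0$, equation (A1) implies

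$$\sum_{\text{passes in }[\tau,\tau+\Delta]}g_jm_j=\kappa p\,\Delta+o(1), \tag{A8}$$

uniformly in $\Delta\le1$ as $\tau\to\infty$.

Insert (A8) and $W^j\to0$ into (A2). The distance between $\bar z$ and $-\kappa p/(K\nu(1-\beta))$ shrinks by the factor $e^{-\nu(1-\beta)}$ per unit of time, up to $o(1)$. All strengths thus converge to this number. Multiplying the utilities and the initial strengths by the rational $K\nu/\kappa$ rescales all strengths and changes no choice. The limit then becomes $-p/(1-\beta)$.

It remains to remove the weights from (A8). Cut learning time into intervals of a small length $\Delta$. Within each, the gain varies by a factor $1+O(\Delta)$, so the unweighted mean of $m_j$ is $\kappa p+O(\Delta)+o(1)$. The interval containing pass $j$ has $O(\Delta/g_j)=O(\Delta j)$ passes. Letting $\Delta\to0$ shows that the mean of $m_1,\dots,m_j$ tends to $\kappa p$.

By the law of large numbers, contest 1 occurs in a limiting fraction $\kappa$ of the passes, and the average length of a pass tends to $K\nu$. So $S_0$ is visited with limiting frequency $\kappa/(K\nu)>0$, and the fraction of these visits at which the agent takes action $+$ converges to $p$. ∎
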